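# Stochasticity of diffusion samplers in low dimension: A sharp threshold in total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** DDIM and DDPM are the cases $\xi=0$ and $\xi=1$ of a family of samplers indexed by a stochasticity level $\xi$. For bounded $\xi$, these samplers are known to reach total variation accuracy $\varepsilon$ in $\widetilde O(k/\varepsilon)$ steps on data of intrinsic dimension $k$. This paper determines the cost of taking $\xi$ large. We prove that
$$\widetilde O\big(k\xi/\varepsilon+k\xi^{5/4}/\sqrt\varepsilon\big)$$
steps suffice for every $\xi\ge1$. The bound requires no smoothness or mixing assumption and extends to scores with $L^2$ error. On geometric noise grids both terms are necessary up to logarithmic factors, already in dimension one. In particular, a $T$-step sampler with $\xi=T^\gamma$ converges uniformly over low-dimensional targets exactly when $\gamma<4/5$, whereas the existing low-dimensional analysis stops at $\gamma<1/2$. The obstruction is a ratchet: even with exact scores, discretization turns injected noise into steady motion in one direction.

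## 1 Introduction

A diffusion sampler can inject any amount of fresh noise, provided that it denoises correspondingly more. In continuous time and with exact scores, this choice does not affect the output law. We study how much of that freedom survives discretization.

### 1.1 From DDIM to DDPM and beyond

**Forward process.** Let $X\sim p_{\mathsf{data}}$ take values in $\mathbb R^d$, and let $Z\sim\mathcal N(0,I_d)$ be independent of it. Fix noise levels $0<\sigma_0<\dots<\sigma_T$. Write $p_t$ for the law of $X+\sigma_tZ$, $s_t^\star=\nabla\log p_t$ for its score, and $s_t$ for an estimate of that score.

**Samplers.** Given stochasticity levels $\xi_t\ge0$, set
$$h_t=\log(\sigma_t/\sigma_{t-1}),\qquad a_t=(1+\xi_t)h_t,\qquad \rho_t=e^{-a_t}.$$
Draw $Y_T\sim\mathcal N(0,\sigma_T^2I_d)$ and, with independent standard Gaussian vectors $W_t$, iterate
$$Y_{t-1}=Y_t+(1-\rho_t)\sigma_t^2s_t(Y_t)+\sqrt{\sigma_{t-1}^2-\rho_t^2\sigma_t^2}\;W_t. \tag{1}$$
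This family is due to Song, Meng and Ermon (2021). It has three familiar regimes.

- *DDIM* is the deterministic case $\xi_t=0$.
- *DDPM* (Ho et al., 2020) is the case $\xi_t=1$.
- Large $\xi_t$ gives a form of *annealed Langevin dynamics* (Song and Ermon, 2019), known as consistent annealed sampling (Jolicoeur-Martineau et al., 2021).

### 1.2 How much noise can be injected?

Liang, Huang and Chen (2025) proved a total variation (TV) rate of $\widetilde O(k/T)$ for (1) when $\xi_t=0$ or $\xi_t\asymp1$. They also showed that coefficients outside this family incur a one-step error that grows with $\sqrt d$.

Their lower bound vanishes on the whole family, but their upper bound covers only bounded $\xi_t$. The extension by Cai, Jiao and Li (2026) has the same restriction. Both analyses add up one-step TV errors, which have order $ka_t^2$. For large $\xi$ this accounting yields $\widetilde O(k\xi^2/T)$, which says nothing once $\xi\ge\sqrt T$.

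Large $\xi$ is of interest because additional noise can suppress earlier errors (Karras et al., 2022; Cao et al., 2023). One might expect that $a_t\to0$ is all that is needed, since the added Langevin dynamics preserves the forward marginals. We therefore ask:

> *How large can $\xi$ be before the samplers (1) stop converging on low-dimensional data?*

### 1.3 This paper

**Overview of the results.** For constant $\xi$ on a geometric grid, the answer is $\xi\approx T^{4/5}$, or equivalently $a_t\approx T^{-1/5}$. Theorem 1 gives the upper bound, with linear dependence on $k$ in the iteration complexity. Theorem 2 gives smooth one-dimensional targets that attain it.

| Analysis | Range of $\xi$ | Iteration complexity |
|---|---|---|
| Liang, Huang and Chen (2025) | $\xi=0$ or $\xi\asymp1$ | $k/\varepsilon$ |
| Cai, Jiao and Li (2026) | $\xi=O(1)$ | $k/\varepsilon$ |
| Summing one-step TV errors | $\xi\ge1$ | $k\xi^2/\varepsilon$ |
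| **Theorem 1** | $\xi\ge1$ | $k\xi/\varepsilon+k\xi^{5/4}/\sqrt\varepsilon$ |
| **Theorem 2** (lower bound, $k=1$) | $\xi\ge1$ | $\xi/\varepsilon+\xi^{5/4}/\sqrt\varepsilon$ |

*Table 1. Steps needed for TV accuracy $\varepsilon$ with exact scores, ignoring logarithmic factors.*

**Where the exponent comes from.** Informally, one step differs from an exact step by a drift of order $a^2$. This drift is the gradient of an explicit potential of size $\widetilde O(k)$, so it tilts the law by $\widetilde O(ka)$ and does not accumulate. What remains is a drift of order $a^3$, competing with noise of order $\sqrt a$. After $T$ steps it is detectable when $Ta^3\gtrsim\sqrt{Ta}$, that is, when $Ta^5\gtrsim1$. The lower bound shows that this remaining drift does accumulate.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Hilbert–Schmidt for tensors, and a dot denotes the corresponding inner product. The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ involve universal constants, while $\widetilde O(\cdot)$ also hides logarithms.

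## 2 Preliminaries

**Design parameters.** With $a_0=0$, define
$$L=\max\{1,\log(\sigma_T/\sigma_0)\},\qquad \xi=\max_t\xi_t,\qquad a=\max_ta_t,\qquad \bar a=\sum_{t=1}^T|a_t-a_{t-1}|.$$
A design is *uniform* if $h_t\equiv h$ and $\xi_t\equiv\xi$. In that case $\bar a=a=(1+\xi)h$.

**Variance-preserving coordinates.** In the notation of Liang, Huang and Chen (2025), put $\sigma_t^2=(1-\bar\alpha_t)/\bar\alpha_t$ and $\rho_t=1-\eta_t/(1-\bar\alpha_t)$, and divide the iterates by $\sqrt{\bar\alpha_t}$. The coefficient relation in their Theorem 5 then becomes (1). For small $h_t$, their condition $\eta_t\lesssim1-\alpha_t$ becomes $\xi_t=O(1)$.

**SDE perspective.** With $\tau=\log(1/\sigma)$, the update (1) discretizes
$$\mathrm dY=(1+\xi)\sigma^2s^\star(Y)\,\mathrm d\tau+\sqrt{2\xi}\,\sigma\,\mathrm dB_\tau .$$
This is the probability flow ODE together with Langevin dynamics run at speed $\xi$.

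## 3 Main results

### 3.1 Assumptions

We measure the complexity of the target by an information quantity at the smallest noise level.

**Assumption 1 (Finite information).** We have $\mathbb E\|X\|<\infty$ and, with $X'=X+\sigma_0Z$,
$$H:=2+\log\mathbb E\left[\frac{p_{X'|X}(X'\mid X)}{p_{X'}(X')}\right]<\infty .$$

Always $H\ge2$. The next bound, which appears in the score estimation analysis of Liang, Huang and Chen (2025), relates $H$ to their covering-number dimension.

**Lemma 1.** If $N$ balls of radius $\sigma_0$ cover the support of $p_{\mathsf{data}}$, then $H\le6+\log N$.

**Assumption 2 (Score estimates).** For each $t$, we have $\sigma_t^2\,\mathbb E_{p_t}\|s_t-s_t^\star\|^2\le\varepsilon_t^2$.

### 3.2 Convergence theory at high stochasticity

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, that all $\xi_t\ge1$, and that $a\le c/(H\log H)$ for a small universal constant $c$. Then
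$$\mathsf{TV}(p_0,p_{Y_0})\lesssim\bar aH+\big(L+\sqrt{\xi L}\big)(aH)^2+\Big(\sum_{t=1}^Ta_t\varepsilon_t^2\Big)^{1/2}+\frac{\mathbb E\|X\|}{\sigma_T}.$$

The proof is in Appendix B. Substituting $a\le2\xi L/T$ and $H\lesssim kL$ gives the following.

**Corollary 1.** Suppose that $\|X\|\le R_0$ and that the covering number in Lemma 1 satisfies $\log N\le k\log(R_0/\sigma_0)$, where $k\ge1$. Take a uniform design with $\xi\ge1$ and $\sigma_T=R_0/\varepsilon$, where $0<\varepsilon<1$. Then
$$T=\widetilde O\left(\frac{k\xi}{\varepsilon}+\frac{k\xi^{5/4}}{\sqrt\varepsilon}\right)$$
steps give $\mathsf{TV}(p_0,p_{Y_0})\lesssim\varepsilon+\sqrt{\xi L}\,\varepsilon_{\mathsf{score}}$, where $\varepsilon_{\mathsf{score}}^2=T^{-1}\sum_t\varepsilon_t^2$.

We note three features of this guarantee.

- *Adaptation.* The complexity is linear in $k$ and free of $d$ at every stochasticity level. At $\xi=1$ it is the known $\widetilde O(k/\varepsilon)$.
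- *No mixing assumption.* The sampler runs Langevin dynamics for total time $\xi L$, and the target may have arbitrarily bad bottlenecks. Even so, the first-order term $\bar aH$ has no factor of this time.
- *Comparison with score error.* Up to logarithmic factors, the part of the discretization error that accumulates acts like a score error of the second-order size $(aH)^2$.

### 3.3 Can the exponent be improved?

It cannot. For a small universal constant $\epsilon_0\in(0,1/4]$, consider the *rippled Gaussian* on $\mathbb R$,
$$p_{\mathsf{data}}(x)\propto e^{-x^2/(2\xi)}\big(1+\epsilon_0\cos x+\epsilon_0\sin2x\big). \tag{2}$$
The ripple has no reflection symmetry, which allows it to act as a ratchet.

**Theorem 2.** Consider a uniform design with $\xi\ge1$, $\sigma_0\le1$, $\sigma_T\ge2$ and exact scores. Let $\nu=\sqrt\xi\,a^2$.

(a) For the target $\mathcal N(0,\xi)$, we have $\mathsf{TV}(p_0,p_{Y_0})\gtrsim\min\{a,1\}$.

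(b) For the target (2), if $a\le c$ and $\xi a^2\ge C$, then $\mathbb EY_0\asymp\xi a^2$, although $p_0$ has mean $O(1)$. Moreover,
$$\mathsf{TV}(p_0,p_{Y_0})\gtrsim\min\left\{1,\frac{\nu}{\sqrt{\log(e+1/\nu)}}\right\}
\qquad\text{and}\qquad
\mathsf{TV}(p_0,p_{Y_0})\ge1-\frac{C}{\nu^2}.$$

The proof is in Appendix C. When the conditions of (b) fail, $\min\{a,1\}\gtrsim\min\{\nu,1\}$. The two parts therefore cover all values of $a$ and $\xi$.

The Gaussian target has $e^{H-2}=1+\xi/\sigma_0^2$. The ripple factor lies in $[1/2,3/2]$, so it increases this quantity by a factor of at most three. Theorem 1 thus applies to both examples, and we obtain the exact threshold.

**Corollary 2.** Take the uniform design with $\sigma_0=T^{-2}$, $\sigma_T=T^2$, $\xi=T^\gamma$ and exact scores, where $0\le\gamma<1$. Over all targets, in any dimension, with $\mathbb E\|X\|\le T$ and $H\le10\log T$, the worst-case TV error is
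$$\min\big\{1,\;T^{\gamma-1}+T^{5\gamma/2-2}\big\}$$
up to logarithmic factors. It tends to $0$ if $\gamma<4/5$ and to $1$ if $\gamma\ge4/5$.

## 4 Related work

**Low-dimensional adaptation.** Li and Yan (2024) established adaptation for DDPM. The closest results to ours are those of Liang, Huang and Chen (2025) and Cai, Jiao and Li (2026). Aghapour and Bayraktar (2026) and Wainwright (2026) express discretization errors through information quantities. Chen, Chewi, Daskalakis and Rakhlin (2026) obtain high accuracy with a different algorithm. Our integrated bound on posterior covariances is a form of the stochastic localization identity (Eldan, 2020), brought to diffusion models by Benton et al. (2024).

**The role of stochasticity.** Cao et al. (2023) study large diffusion coefficients in continuous time. Hurault, Moreau and Peyré (2026) compute leading discretization errors for Gaussian targets, and Theorem 2(a) is an elementary calculation of that kind. Karras et al. (2022) report that excessive noise injection degrades images, and suggest non-conservative learned scores as a cause. Theorem 2(b) shows that a systematic drift can arise with exact scores as well.

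**Discretized Langevin dynamics.** Several of our ideas have classical sources.

- First-order corrections to the invariant law of a numerical scheme go back to Talay and Tubaro (1990); see also Leimkuhler and Matthews (2013).
- Mou et al. (2022) and Altschuler and Chewi (2024) use the injected noise to sum local errors in squares, under smoothness assumptions.
- Periodic correctors are standard in homogenization (Bensoussan et al., 1978), and ratchets are surveyed by Reimann (2002).

Our upper bound combines a correction with a sum of squares, and controls both by $H$ alone along the annealing path.

## 5 Discussion

On geometric grids, the price of stochasticity at fixed accuracy is $\xi^{5/4}$ steps, up to logarithmic factors. Gaussian targets suggest a linear price and miss the ratchet that causes the excess.

Two questions remain open. The lower bound is one-dimensional, so it does not establish that the factor $k$ in the second term is necessary. It also concerns uniform designs, and we have not ruled out cancellation of the ratchet by irregular step sizes.

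## Appendix A. Technical lemmas

For $\tau\le\log(1/\sigma_0)$, let $y=e^\tau X+Z$ and define
$$U=e^\tau\big(X-\mathbb E[X\mid y]\big),\qquad \Sigma=\mathbb E[UU^\top\mid y],\qquad D=\mathsf{KL}(p_{X|y}\,\|\,p_{\mathsf{data}}).$$
The potential mentioned in Section 1.3 is
$$\psi=\tfrac12\operatorname{tr}\Sigma-D.$$

We regard these objects as functions of $(X,Z,\tau)$. They are smooth in $(Z,\tau)$, and $\Sigma,D,\psi$ depend only on $(y,\tau)$. Write $\nabla$ and $\partial$ for the derivatives in $Z$ and $\tau$. Constants may depend on the orders of derivatives and polynomials, of which only finitely many are used.

Let $\delta F=Z\cdot F-\operatorname{div}F$ be the Gaussian divergence, acting on one index of $F$, and let $\mathcal L=-\delta\nabla$. We use the following standard facts (Nualart, 2006, Sections 1.3–1.4). The operator $\delta$ is the adjoint of $\nabla$, the semigroup $e^{u\mathcal L}$ contracts $L^2$, and
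$$\begin{gathered}
\mathbb E\|\delta F\|^2\le\mathbb E\|F\|^2+\mathbb E\|\nabla F\|^2,\qquad \nabla\delta F=\delta\nabla F+F,\\
\nabla e^{u\mathcal L}=e^{-u}e^{u\mathcal L}\nabla,\qquad \delta e^{u\mathcal L}=e^{u}e^{u\mathcal L}\delta .
\end{gathered}\tag{3}$$

Given $(X,Z)$, let $X^1,X^2,\dots$ be independent draws from $p_{X|y}$, and let $\langle\cdot\rangle$ average over them. Set
$$\Delta_i=e^\tau(X^i-X),\qquad \Xi_i=\|\Delta_i\|^2+|Z\cdot\Delta_i|,$$
$$R=1+\frac{D+\log\langle e^{\Xi_1/32}\rangle}{H},\qquad \omega(\tau)=\frac1H+\frac{\mathbb E\|\Sigma\|^2}{H^2}.$$
The next three lemmas are proved in Appendix D.

**Lemma 2.** We have $\mathbb Ee^{HR/2}\le e^{2H}$. For all $i,j\ge0$,
$$\|\nabla^i\partial^jU\|\lesssim(HR)^{(1+i)/2+j},\qquad \|\nabla^i\partial^j\psi\|\lesssim(HR)^{1+i/2+j}.$$

All these derivatives therefore have moments of every order. This justifies the integrations by parts and Taylor expansions below.

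**Lemma 3.** We have $\nabla U=-\Sigma$ and $\nabla\psi=-\mathcal LU-\Sigma U$. Let $f=f(y)$ be smooth, with $f$ and its derivatives bounded, and put $\mathcal B=\mathbb E[\nabla f\cdot\nabla\psi]$. Then
$$\mathbb E[\nabla f\cdot\mathcal LU]=-\mathcal B,\qquad \mathbb E[\nabla f\cdot\partial U]=\mathcal B,\qquad \mathbb E[\nabla f\cdot\delta(U^{\otimes2})]=-\mathcal B,$$
$$\mathbb E[f\,\partial\psi]=\mathcal B-\mathbb E[f\|\Sigma\|^2].$$

Call the quantities $H^{-(1+i)/2-j}\|\nabla^i\partial^jU\|$ and $H^{-1-i/2-j}\|\nabla^i\partial^j\psi\|$ *normalized derivatives*. Call one *proper* if $(i,j)\ne(0,0)$. The following gain is what makes the complexity linear in $k$.

**Lemma 4.** If $\Pi$ is a product of normalized derivatives, at least one of which is proper, then $\mathbb E[e^{R/8}\Pi^2]\lesssim\omega$. In addition, $\mathbb E|\partial^2\psi|\lesssim H^3\omega$.

Write $F\in\mathcal S_\alpha$ if
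$$\mathbb E\|\nabla^i\partial^jF\|^2\lesssim H^{2\alpha+i+2j}\omega\qquad\text{for all }i,j\ge0.$$
By (3), every $F\in\mathcal S_\alpha$ satisfies
$$\nabla F,\ \delta F\in\mathcal S_{\alpha+1/2},\qquad \partial F,\ \mathcal LF\in\mathcal S_{\alpha+1}. \tag{4}$$
The inclusions (4) also hold for $F=\psi^mU^{\otimes n}$ with $\alpha=m+n/2$. This follows from Leibniz's rule, Lemma 4, and the bound $\mathbb E\|F\|^2\lesssim H^{2\alpha}\le H^{2\alpha+1}\omega$.

Since $\Sigma\in\mathcal S_1$, Cauchy–Schwarz gives $|\omega'|\lesssim H\omega$. Lemma 3 with $f=1$ gives $(\mathbb E\psi)'=-\mathbb E\|\Sigma\|^2$, while $\mathbb E|\psi|\lesssim H$. Over the range of $\tau$ used by the sampler, we conclude that
$$|\omega'|\lesssim H\omega,\qquad \int\mathbb E\|\Sigma\|^2\,\mathrm d\tau\lesssim H,\qquad \int\omega\,\mathrm d\tau\lesssim L/H. \tag{5}$$
In particular, $\omega$ varies by at most a constant factor within one step when $aH\le1$.

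## Appendix B. Convergence analysis (proof of Theorem 1)

### B.1 Preparation

Divide the $t$-th iterate by $\sigma_t$, which preserves TV distances. Let $Q_t$ and $\widehat Q_t$ be the resulting transition kernels with exact and estimated scores. Write $\mathbb E_t$ for expectation over $y$ at $\tau_t=\log(1/\sigma_t)$.

For step $t$, put $\tau=\tau_{t-1}$, $h=h_t$ and
$$r=e^{-\xi_th},\qquad \varsigma=\sqrt{1-r^2},\qquad \beta=e^h-r,\qquad Z'=rZ+\varsigma W,$$
where $W$ is an independent standard Gaussian vector. Since $\xi_t\ge1$, we have $\varsigma^2\asymp a_t$. Also, $\beta=a_t+O(a_t^2)$.

Write $F^-=F(X,Z,\tau-h)$ and $F^+=F(X,Z',\tau)$. By Tweedie's formula, $Q_t$ sends $y^-$ to
$$ry^-+\beta\,\mathbb E[e^{\tau-h}X\mid y^-]+\varsigma W=y^+-\beta U^-.$$
With $\mathcal E_\lambda=\exp(-\lambda W\cdot U^--\lambda^2\|U^-\|^2/2)$, a Gaussian shift gives
$$Q_tf(y^-)=\mathbb E\big[f(y^+)\,\mathcal E_{\beta/\varsigma}\mid X,Z\big]. \tag{6}$$

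The key lemma says that a tilted forward marginal is preserved, up to a conditionally centered term and a small remainder.

**Lemma 5.** Let $w=1+a_t\psi/2$. There are random variables $M_t$ and $e_t$ such that, for every bounded measurable $f$,
$$\mathbb E[w^-Q_tf(y^-)]=\mathbb E[(w^++M_t+e_t)f(y^+)].$$
They satisfy $\mathbb E[M_t\mid X,Z]=0$ and
$$\mathbb EM_t^2\lesssim(a_tH)^5\omega(\tau),\qquad
\mathbb E|e_t|\lesssim a_t\int_{\tau-h}^{\tau}\mathbb E\|\Sigma\|^2+a_th^2H^3\omega(\tau).$$

### B.2 Main steps

**Step 1: discarding rare events.** Let $\Lambda=\log(1/a_t)$. By Lemma 2, the event $\mathcal G=\{HR^-\le4H+20\Lambda\}$ fails with probability at most $a_t^{10}$. The hypothesis on $a$ makes $a_t(H+\Lambda)\Lambda$ smaller than any prescribed constant. Hence, on $\mathcal G$,
$$|w^--1|\le\tfrac12,\qquad v:=\beta^2\|U^-\|^2/\varsigma^2\le1/(10\Lambda).$$
Given $(X,Z)$, the variable $\log\mathcal E_{\beta/\varsigma}$ has law $\mathcal N(-v/2,v)$. Cauchy–Schwarz and the Gaussian tail bound yield
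$$\mathbb E[(1+|w^-|)\mathbf 1_{\mathcal G^c}]\lesssim a_t^5,\qquad \mathbb P(\mathcal E_{\beta/\varsigma}<e^{-2})\le2a_t^5. \tag{7}$$

**Step 2: bounding one step by a conditional variance.** Fix a measurable $f_0:\mathbb R^d\to[0,1]$, and define
$$f_t=\widehat Q_tf_{t-1},\qquad V_t=\mathbb E_t[\widehat Q_t(f_{t-1}^2)-f_t^2],\qquad w_t=1+a_t\psi(\cdot,\tau_t)/2,$$
$$K_t=\mathbb EM_t^2+a_t\varepsilon_t^2+a_t^5,\qquad E_t=\mathbb E|e_t|+|a_t-a_{t-1}|H.$$
We claim that, for $n\in\{1,2\}$,
$$\big|\mathbb E_t[w_t\widehat Q_t(f_{t-1}^n)]-\mathbb E_{t-1}[w_{t-1}f_{t-1}^n]\big|\lesssim\sqrt{K_t(V_t+K_t)}+E_t. \tag{8}$$

Given $y^-$, put $g=f_{t-1}^n-f_t(y^-)^n$. Then $|g|\le1$ and $\mathbb E\,\widehat Q_tg^2\le4V_t$. Let $\mathsf h$ be the $L^2$ distance between the square roots of the two transition densities at $y^-$. These Gaussians have covariance $\varsigma^2I$, and their means differ by $\beta\sigma_t(s_t-s_t^\star)$. Thus $\mathbb E\mathsf h^2\lesssim a_t\varepsilon_t^2$.

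The triangle inequality and Cauchy–Schwarz give
$$Q_tg^2\le2\widehat Q_tg^2+2\mathsf h^2,\qquad |\widehat Q_tg-Q_tg|\le\mathsf h\sqrt{2\widehat Q_tg^2+2Q_tg^2}.$$
Together with (7), this shows that replacing $\widehat Q_t$ by $Q_t$ in (8) costs $O(\sqrt{K_t(V_t+K_t)})$.

Now apply Lemma 5. Conditional centering gives $\mathbb E[M_tf_{t-1}^n(y^+)]=\mathbb E[M_tg(y^+)]$. By (6) and (7),
$$\mathbb Eg(y^+)^2\le e^2\,\mathbb EQ_tg^2+2a_t^5\lesssim V_t+K_t,$$
so the $M_t$ term is also $O(\sqrt{K_t(V_t+K_t)})$. Finally, the term $e_t$ and the change from $w^+$ to $w_{t-1}$ together cost $O(E_t)$. This proves (8).

**Step 3: bounding the total variance.** Let $V,K,E$ be the sums of $V_t,K_t,E_t$ over $t$. We will prove a TV bound containing $\sqrt K+E$, so we may assume $K,E\le1$. By (7),
$$\mathbb E_t[w_t\widehat Q_t(f_{t-1}^2)]\ge\mathbb E_t[w_tf_t^2]+V_t/2-Ca_t^5.$$
Sum (8) with $n=2$. The terms $\mathbb E_t[w_tf_t^2]$ telescope, leaving $V\lesssim1+\sqrt{K(V+K)}$. Hence $V\lesssim1$.

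**Step 4: combining the estimates.** Summing (8) with $n=1$ and using $w_0=1$, we obtain
$$|\mathbb E_T[w_Tf_T]-\mathbb E_0f_0|\lesssim\sqrt K+E.$$
Removing $w_T$ costs $O(aH)$. Replacing the forward marginal at time $T$ by the Gaussian initialization costs $O(\mathbb E\|X\|/\sigma_T)$. After these replacements, the first expectation is $\mathbb Ef_0(Y_0/\sigma_0)$.

By (5), $\sum_th_t\omega(\tau_{t-1})\lesssim L/H$. Lemma 5 and the inequalities $h_t\le a_t\le2\xi h_t$ now give
$$K\lesssim\xi L(aH)^4+\sum_ta_t\varepsilon_t^2,\qquad E\lesssim\bar aH+L(aH)^2.$$
Taking the supremum over $f_0$ proves Theorem 1. ∎

### B.3 Proof of Lemma 5

In this proof, write $a,\xi$ for $a_t,\xi_t$. It suffices to treat $f\in C_c^\infty$, because the assertion is an identity between finite signed measures.

Call a functional of $f$ *admissible* if it equals $\mathbb E[Mf(y^+)]$ for some $M$ with $\mathbb E[M\mid X,Z]=0$ and $\mathbb EM^2\lesssim(aH)^5\omega$. Write $\simeq$ for equality up to an admissible functional.

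Let $A=A(X,Z')$ be an average of fields $e^{u\mathcal L}F(\cdot,\tau')$, where $F\in\mathcal S_{5/2}$, $u\ge0$ and $\tau'\in[\tau-h,\tau]$. Then
$$a^3\,\mathbb E[\nabla f(y^+)\cdot A]\simeq0. \tag{9}$$
Indeed, integration by parts in $W$ produces $M=a^3\varsigma^{-1}\delta_WA$, where $\delta_W$ is the Gaussian divergence in $W$. This variable is conditionally centered, and (3) gives
$$\mathbb EM^2\le a^6\big(\varsigma^{-2}\mathbb E\|A\|^2+\mathbb E\|\nabla A\|^2\big)\lesssim(aH)^5\omega.$$

Set $\mathcal P_uF=e^{\xi u\mathcal L}F(\cdot,\tau-u)$ and $\mathcal D=\xi\mathcal L-\partial$. Mehler's formula gives $\mathbb E[F^-\mid X,Z']=\mathcal P_hF(X,Z')$, and
$$\mathcal P_hF=F+\int_0^h\mathcal P_u\mathcal DF\,\mathrm du=F+h\mathcal DF+\int_0^h(h-u)\mathcal P_u\mathcal D^2F\,\mathrm du. \tag{10}$$
By (4), each application of $h\mathcal D$ contributes a factor $a$ and raises $\alpha$ by one.

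Expand $\mathbb E[w^-f(y^+-\beta U^-)]=I_0+I_1+I_2+I_3$ by Taylor's formula. Here
$$I_n=\frac{(-\beta)^n}{n!}\,\mathbb E\big[\nabla^nf\cdot\mathcal P_h(wU^{\otimes n})\big]\qquad(n\le2),$$
and $I_3$ is the integral remainder. Unmarked fields in $I_0,I_1,I_2$ are evaluated at $(X,Z',\tau)$.

**The term $I_0$.** We have
$$\mathbb E[f(\mathcal P_h\psi-\psi)]=-\int_0^{\xi h}\mathbb E\big[\nabla f\cdot\nabla e^{u\mathcal L}\psi(\tau-h)\big]\mathrm du+\mathbb E\big[f\,(\psi(\tau-h)-\psi(\tau))\big].$$
Both $\nabla\mathcal L\psi$ and $\nabla\partial\psi$ lie in $\mathcal S_{5/2}$. So $\nabla e^{u\mathcal L}\psi(\tau-h)$ equals $\nabla\psi$ plus $a$ times a field allowed in (9).

By Lemmas 3 and 4, the last expectation equals $-h\mathcal B+h\mathbb E[f\|\Sigma\|^2]+\mathbb E[fe']$, where $\mathbb E|e'|\lesssim h^2H^3\omega$. With $e_t=\frac a2(h\|\Sigma\|^2+e')$, it follows that
$$I_0\simeq\mathbb E[(w^++e_t)f]-\tfrac12a^2\mathcal B.$$
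The stated bound on $e_t$ follows from the first estimate in (5).

**The term $I_1$.** Since $\mathbb E[U\mid y]=0$, we have $\mathbb E[\nabla f\cdot wU]=0$. Apply (10) to second order for $U$ and to first order for $\psi U$. Both remainders are covered by (9). Lemma 3 then gives
$$I_1\simeq-\beta h\,\mathbb E[\nabla f\cdot\mathcal DU]=a\beta\,\mathcal B.$$

**The term $I_2$.** Integration by parts and (3) give
$$I_2=\tfrac12\beta^2e^{\xi h}\,\mathbb E\big[\nabla f\cdot\mathcal P_h\delta(wU^{\otimes2})\big].$$
Here $\delta(U^{\otimes2})\in\mathcal S_{3/2}$ and $\delta(\psi U^{\otimes2})\in\mathcal S_{5/2}$. By (9), (10) and Lemma 3,
$$I_2\simeq\tfrac12\beta^2\,\mathbb E[\nabla f\cdot\delta(U^{\otimes2})]=-\tfrac12\beta^2\mathcal B.$$

The three coefficients of $\mathcal B$ add up to $-\frac12(a-\beta)^2=O(a^4)$. Since $\nabla\psi\in\mathcal S_{3/2}$, their total contribution is admissible.

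**The term $I_3$.** Write $U,w$ for $U^-,w^-$. For $\theta\in[0,1]$, let
$$\lambda=\theta\beta/\varsigma,\qquad N_\lambda=U\cdot(W+\lambda U)\,\mathcal E_\lambda .$$
Shift $W$ as in (6), then integrate by parts once in $W$ and twice in $Z$:
$$\begin{aligned}
I_3&=-\frac{\beta^3}2\int_0^1(1-\theta)^2\,\mathbb E\big[w\nabla^3f(y^+-\theta\beta U)\cdot U^{\otimes3}\big]\,\mathrm d\theta\\
&=-\frac{\beta^3}{2r^2\varsigma}\int_0^1(1-\theta)^2\,\mathbb E\big[f(y^+)\,\delta^2(wU^{\otimes2}N_\lambda)\big]\,\mathrm d\theta .
\end{aligned}$$
The multiplier of $f$ is conditionally centered, since $\mathbb E_WN_\lambda=0$ identically in $Z$. By (3), it remains to show that
$$\mathbb E\|\nabla^i(wU^{\otimes2}N_\lambda)\|^2\lesssim H^5\omega\qquad(i\le2). \tag{11}$$

For $i\le2$, the tensor $\nabla^iN_\lambda$ is a sum of terms of the following form: $\lambda^{n-1}\mathcal E_\lambda$ times a contracted product of $n$ factors $\nabla^{i_l}U$, with $\sum_li_l=i$. At most three factors are contracted with $W$. For a fixed tensor $B$, we have $(\mathbb E_W\|B\cdot W\|^8)^{1/8}\lesssim\|B\|$. Moreover, $\lambda\lesssim H^{-1/2}$, $a\le1/H$, and
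$$(\mathbb E_W\mathcal E_\lambda^8)^{1/8}=e^{7\lambda^2\|U\|^2/2}\le e^{R/16}.$$

Hölder's inequality in $W$ therefore bounds the left side of (11) by a sum of terms $CH^{3+i}\mathbb E[e^{R/8}\Pi^2]$, where $\Pi$ is a product of normalized derivatives. For $i\le1$, these terms are $O(H^4)=O(H^5\omega)$. For $i=2$, each $\Pi$ has a proper factor, and Lemma 4 applies. Thus $I_3\simeq0$. ∎

## Appendix C. Proof of the lower bound in Theorem 2

Write $v_t=\sigma_t^2$, $\rho=e^{-a}$ and $b=1-\rho$.

### C.1 The Gaussian target

Each $Y_t$ is a centered Gaussian. Write its variance as $\xi+v_t-\xi d_t$, and put $\gamma_t=v_t/(\xi+v_t)$. Then (1) gives
$$d_T=1,\qquad d_{t-1}=(1-b\gamma_t)^2d_t+b^2\gamma_t .$$
By induction, $d_t\ge b/2$ for all $t$. Since $v_0\le1\le\xi$, the variance of $Y_0$ is at most $1-b/4$ times that of $p_0$. The TV distance is therefore $\gtrsim b\asymp\min\{a,1\}$. ∎

### C.2 The rippled target

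Let $u$ be smooth and $2\pi$-periodic, let $g=u'$, and let a bar denote the average over one period. Define
$$A_n=\frac1{n!}\sum_{i=0}^n\binom ni g^{n-i}\,\partial_x^{n+i}.$$
For $\|g\|_\infty\lesssim1$ and any $\eta>0$, Taylor's formula in $\eta$ gives
$$\mathbb EF\big(x+\eta g(x)+\sqrt{2\eta}\,W\big)=\sum_{n=0}^m\eta^nA_nF(x)+O\Big(\eta^{m+1}\max_{m<i\le2m+2}\|F^{(i)}\|_\infty\Big). \tag{12}$$
The next lemma, proved in Appendix C.3, identifies the velocity of this periodic chain as $\mathsf c[u]\eta^3$ to leading order.

**Lemma 6.** There are periodic functions $\chi^{(0)},\chi^{(1)},\chi^{(2)}$ such that, with $F^{(0)}=x+\chi^{(0)}$,
$$A_1F^{(0)}=0,\qquad A_1\chi^{(1)}+A_2F^{(0)}=0,$$
$$A_1\chi^{(2)}+A_2\chi^{(1)}+A_3F^{(0)}=\mathsf c[u]:=-\frac{\overline{g(g')^2}}{6\,\overline{e^u}\;\overline{e^{-u}}}.$$
They depend smoothly on any smooth parameters of $u$, and they vanish when $u=0$.

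Under the hypotheses of part (b), $a$ is small and $\xi$ is large. Constants in Steps 1–4 are uniform over small $\epsilon_0$, which is fixed in Step 5.

**Step 1: reducing to a periodic chain with a restoring force.** Put $\kappa_t=\xi/(\xi+v_t)$, $z_t=\kappa_tv_t$, and
$$q_t(x)=1+\epsilon_0e^{-z_t/2}\cos x+\epsilon_0e^{-2z_t}\sin2x .$$
Gaussian conditioning shows that $p_t(y)\propto e^{-y^2/(2(\xi+v_t))}q_t(\kappa_ty)$. Hence $x_t=\kappa_tY_t$ satisfies
$$x_{t-1}=(1-\lambda_t)x_t+\eta_tu_t'(x_t)+\sqrt{2\eta_t}\,W_t,\qquad u_t=\theta_t\log q_t, \tag{13}$$
where
$$\lambda_t=\frac{v_{t-1}-\rho v_t}{\xi+v_{t-1}},\qquad
\eta_t=\frac{\kappa_{t-1}^2(v_{t-1}-\rho^2v_t)}2,\qquad
\theta_t=\frac{2b}{e^{-2h}-\rho^2}\cdot\frac{\kappa_t}{\kappa_{t-1}}.$$
Here $0\le\lambda_t\lesssim a$ and $\theta_t\in[1/2,2]$. Extend these definitions to $t=0$ by setting $v_{-1}=e^{-2h}v_0$.

Let $t_*$ be the largest index with $v_t\le\xi$. The periodic force in the steps $t>t_*$ contributes at most
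$$C\sum_{t>t_*}a\xi^2v_t^{-1}e^{-\xi/4}\lesssim\xi^2e^{-\xi/4}\lesssim1.$$
Without that force, (13) is the rescaled Gaussian chain of Appendix C.1. Thus $x_{t_*}$ is within $O(1)$ of a centered Gaussian with variance at most $\xi$.

From now on $t\le t_*$. In this range,
$$v_t/2\le z_t\le v_t,\qquad \eta_t\asymp av_t,\qquad \lambda_t\asymp hv_t,\qquad \mu_t:=\lambda_t/\eta_t\asymp1/\xi.$$
Each of $z_t$, $\theta_t$, $\eta_t$ and $\xi\mu_t$ changes by $O(hv_t)$ from $t$ to $t-1$. Define $\zeta_t=hv_te^{-v_t/8}$, so that $\sum_t\zeta_t\lesssim1$.

**Step 2: correcting the coordinate.** Apply Lemma 6 to $u_t$, and set
$$\chi_t=\chi^{(0)}+\eta_t\chi^{(1)}+\eta_t^2\chi^{(2)},\qquad F_t(x)=x+\chi_t(x),\qquad \mathsf c_t=\mathsf c[u_t].$$
The functions $\chi^{(i)}$ depend smoothly on $\theta_t$ and on the two ripple amplitudes, and vanish with the amplitudes. Therefore
$$\|\chi_t\|_{C^8}\lesssim\epsilon_0e^{-v_t/5},\qquad \|\chi_t-\chi_{t-1}\|_{C^8}\lesssim\zeta_t. \tag{14}$$

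If $\lambda_t$ were zero, (12) and Lemma 6 would give $F_t$ a mean increment of $\mathsf c_t\eta_t^3+O(\xi a^3\zeta_t)$. Note also that $|\mathsf c_t|\eta_t^3\lesssim\xi a^2\zeta_t$. Now include the displacement $-\lambda_tx$, bounding its effect on $\chi_t$ first by $\|\chi_t'\|_\infty$ and then by a second-order expansion. This gives two estimates for $\mathbb E[F_{t-1}(x_{t-1})\mid x_t=x]$:
$$(1-\lambda_t)F_t(x)+O\big(\zeta_t(\xi a^2+|x|)\big), \tag{15}$$
$$F_t(x)+\mathsf c_t\eta_t^3-\lambda_tx\big(1+\chi_t'(x)\big)+O\big(\zeta_t\Phi(x)\big), \tag{16}$$
where $\Phi(x)=1+\xi a^3+a|x|+x^2/\xi$.

**Step 3: a preliminary moment bound.** Given $x_t$, the variable $F_{t-1}(x_{t-1})$ is an $O(\sqrt{\eta_t})$-Lipschitz function of $W_t$. Its centered part is thus sub-Gaussian with variance proxy $O(\eta_t)=O(\xi\lambda_t)$.

Unroll (15) from $t_*$ to $t$. Since $\sum_{j>t}\lambda_j\prod_{t<i<j}(1-\lambda_i)\le1$, the martingale part has variance proxy $O(\xi)$. For $q\ge2$, it follows that
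$$\|x_t\|_{L^q}\lesssim\sqrt{q\xi}+\xi a^2+\sum_{t<j\le t_*}\zeta_j\|x_j\|_{L^q}.$$
The discrete Grönwall inequality yields
$$\|x_t\|_{L^q}\lesssim\sqrt{q\xi}+\xi a^2. \tag{17}$$

**Step 4: averaging the restoring force.** Let $m_t=\overline{e^{u_t}\chi_t'}\big/\overline{e^{u_t}}$, so that $|m_t|\le1/2$ for small $\epsilon_0$. Let $\varphi_t$ be the periodic solution of $A_1\varphi_t=\chi_t'-m_t$ with $\varphi_t(0)=0$ (see Appendix C.3). It also satisfies (14).

Conditionally on $x_t=x$, formula (12) and Gaussian integration by parts give
$$\mathbb E\varphi_t(x_{t-1})=\varphi_t(x)+\eta_t\big(\chi_t'(x)-m_t\big)+O\big((\eta_t^2+\lambda_t|x|)e^{-v_t/5}\big),$$
$$\mathbb E\big[(x_{t-1}-x)\varphi_t(x_{t-1})\big]=O\big((\eta_t+\lambda_t|x|)e^{-v_t/5}\big).$$
Set $\widetilde F_t(x)=F_t(x)+\mu_tx\varphi_t(x)$ and $\tilde\lambda_t=(1+m_t)\lambda_t$. Combining these two estimates with (14) and (16) cancels the term $\lambda_tx\chi_t'(x)$:
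$$\mathbb E[\widetilde F_{t-1}(x_{t-1})\mid x_t]=(1-\tilde\lambda_t)\widetilde F_t(x_t)+\mathsf c_t\eta_t^3+O\big(\zeta_t\Phi(x_t)\big).$$

Both $|\widetilde F_t(x)-x|$ and $|\widetilde F_t'(x)|$ are $O(1+|x|/\xi)$. By the Gaussian Poincaré inequality and (17), the martingale increments have variance $O(\eta_t)$. Unrolling the recursion and using (17) for the error terms, we obtain
$$x_0=\Gamma+\mathcal M+\mathcal R,\qquad \Gamma=\sum_{t=1}^{t_*}\mathsf c_t\eta_t^3\prod_{1\le i<t}(1-\tilde\lambda_i). \tag{18}$$
Here $\mathcal M$ collects the martingale terms and the Gaussian part of $x_{t_*}$, and
$$\mathbb E\mathcal M=0,\qquad \mathbb E\mathcal M^2\lesssim\xi,\qquad \|\mathcal R\|_{L^q}\lesssim q+a\sqrt{q\xi}+\xi a^3. \tag{19}$$

**Step 5: evaluating the drift.** For $u=A\cos x+B\sin2x$, direct integration gives $\overline{u'(u'')^2}=-\frac32A^2B$. Consequently,
$$\mathsf c_t=\tfrac14\theta_t^3\epsilon_0^3e^{-3z_t}+O(\epsilon_0^4e^{-2z_t}).$$
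There are $\asymp1/h$ indices with $v_t\in[1,4]$, and for these the product in (18) is bounded below. Also, $\sum_t\eta_t^3e^{-2z_t}\lesssim a^3/h$. Hence
$$(c\epsilon_0^3-C\epsilon_0^4)\,a^3/h\le\Gamma\lesssim a^3/h.$$
Fix $\epsilon_0$ small enough. Then $\Gamma\asymp\xi a^2=\nu\sqrt\xi$.

**Step 6: passing to total variation.** If $a$ is small and $\xi a^2$ is large, (19) gives $\mathbb E|\mathcal R|\le\Gamma/4$. Thus $\mathbb Ex_0\asymp\xi a^2$, and the same holds for $Y_0=x_0/\kappa_0$.

Let $x^\star$ be $\kappa_0$ times a draw from $p_0$. Its explicit density shows that $|\mathbb Ex^\star|\lesssim1$ and $\|x^\star\|_{L^q}\lesssim\sqrt{q\xi}$.

If $\nu^2\ge2$, take $q=\nu^2$ in (19). Then $\|\mathcal R\|_{L^q}\lesssim a\Gamma$, so $\mathbb P(|\mathcal R|>\Gamma/4)\le e^{-\nu^2}$. Chebyshev's inequality now gives
$$\mathbb P(x_0<\Gamma/2)+\mathbb P(x^\star\ge\Gamma/2)\lesssim\nu^{-2}.$$
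This proves $\mathsf{TV}\ge1-C/\nu^2$, and also the other bound when $\nu$ is large.

If $\nu\lesssim1$, couple $x_0$ and $x^\star$ maximally. Hölder's inequality and (17) yield
$$\nu\sqrt\xi\lesssim|\mathbb Ex_0-\mathbb Ex^\star|\lesssim\sqrt{q\xi}\;\mathsf{TV}^{1-1/q}.$$
Choosing $q=1+\log(e+1/\nu)$ completes the proof. ∎

### C.3 Proof of Lemma 6

Since $e^uA_1F=(e^uF')'$, the equation $A_1\chi=\phi$ has a periodic solution exactly when $\overline{e^u\phi}=0$. Normalized by $\chi(0)=0$, this solution is unique and is obtained by two integrations. This gives the smooth dependence on parameters.

If $F'=e^{-u}w$, then $e^u\partial_x^{n+1}F=(\partial_x-g)^nw$. For periodic $w$, expansion and integration by parts give
$$\begin{aligned}
e^uA_2F&=\tfrac12w'''-\tfrac12gw''-\tfrac32g'w'+\tfrac12(gg'-g'')w,\\
\overline{e^uA_2F}&=\tfrac12\,\overline{w(g''+gg')}.
\end{aligned}\tag{20}$$

For $F^{(0)}$, take the constant $w=K:=1/\overline{e^{-u}}$. Then $F^{(0)}-x$ is periodic and $A_1F^{(0)}=0$. By (20), $e^uA_2F^{(0)}=K(g^2/4-g'/2)'$. The second equation is therefore solved by
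$$(\chi^{(1)})'=Ke^{-u}\big(g'/2-g^2/4+c_1\big),$$
with $c_1$ chosen to make $\chi^{(1)}$ periodic.

Let $J=\overline{g(g')^2}$, so that $\overline{g^2g''}=-2J$. Formula (20) gives $\overline{e^uA_2\chi^{(1)}}=KJ/2$. Expanding $A_3$ in the same way gives
$$6e^uA_3F^{(0)}=K\big(-g^2g''-6g(g')^2+2gg'''+10g'g''-g''''\big),$$
whose average is $-4KJ$. The third equation is thus solvable precisely when
$$\mathsf c[u]\,\overline{e^u}=KJ\left(\tfrac12-\tfrac23\right)=-KJ/6. \qquad∎$$

## Appendix D. Proofs of the technical lemmas

### D.1 Proof of Lemma 1

Let $\phi$ be the density of $\sigma_0Z$. Partition the support into $N$ cells of diameter at most $2\sigma_0$, with conditional laws $p^{(j)}$. In
$$e^{H-2}=\int\frac{\int\phi(y-x)^2\,p_{\mathsf{data}}(\mathrm dx)}{\int\phi(y-x)\,p_{\mathsf{data}}(\mathrm dx)}\,\mathrm dy,$$
split the numerator by cells, and keep only the corresponding cell in the denominator. Jensen's inequality and a Gaussian integral bound the result by
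$$\sum_j\iint e^{\|x-x'\|^2/\sigma_0^2}\,p^{(j)}(\mathrm dx)\,p^{(j)}(\mathrm dx')\le e^4N. \qquad∎$$

### D.2 Proof of Lemma 2

**The exponential moment.** Let $\imath=\log(p(y\mid X)/p(y))$, and define $\imath_1$ in the same way with $X^1$. Then $\imath_1=\imath+\ell_1$, where $\ell_i=Z\cdot\Delta_i-\|\Delta_i\|^2/2$. Data processing for the $\chi^2$ divergence gives $\mathbb Ee^\imath\le e^{H-2}$. Since $D=\langle\imath_1\rangle$, Jensen's inequality gives $\mathbb Ee^D\le e^{H-2}$.

Let $\mathbb E_\circ$ denote expectation when $X^1\sim p_{\mathsf{data}}$ is independent of $(X,Z)$. For $F\ge0$, Hölder's inequality yields
$$\mathbb EF=\mathbb E_\circ[Fe^{\imath_1}]\le\big(\mathbb E_\circ F^2e^{\ell_1/2}\big)^{1/2}\big(\mathbb E_\circ e^{2\imath_1}\big)^{1/4}\big(\mathbb E_\circ e^{\imath_1+\imath}\big)^{1/4}.$$
The last two expectations both equal $\mathbb Ee^\imath$. Take $F=\exp((\|\Delta_1\|^2\pm Z\cdot\Delta_1)/32)$. Integrating over $Z$ shows that the first factor is at most one, because $\frac12(\frac9{16})^2+\frac1{16}<\frac14$.

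Hence $\mathbb Ee^{\Xi_1/32}\le2e^{H/2-1}\le e^{H/2}$. Cauchy–Schwarz now gives $\mathbb Ee^{HR/2}\le e^{2H}$.

**The derivatives.** Consider tensor polynomials $P$ in the vectors $\Delta_i$, which have *order* $1/2$, and the scalars $\Delta_i\cdot\Delta_j$ and $Z\cdot\Delta_i$, which have order $1$. Since $\langle e^{\Xi_1/32}\rangle\le e^{HR}$,
$$\langle\Xi_1^n\rangle\lesssim(HR)^n,\qquad \big\langle\Xi_1^n\mathbf 1\{\Xi_1>64HR\}\big\rangle\lesssim(HR)^ne^{-H}. \tag{21}$$
So $\langle\|P\|\rangle\lesssim(HR)^\alpha$ whenever $P$ has order at most $\alpha$.

The posterior has weight $e^{\ell_i}$ relative to $p_{\mathsf{data}}$. Put $\dot\ell_i=\partial\ell_i=Z\cdot\Delta_i-\|\Delta_i\|^2$. If $P$ involves $X^1,\dots,X^n$, then
$$\begin{aligned}
\nabla\langle P\rangle&=\langle\nabla P\rangle+\sum_{i\le n}\langle P\otimes(\Delta_i-\Delta_{n+1})\rangle,\\
\partial\langle P\rangle&=\langle\partial P\rangle+\sum_{i\le n}\langle P\,(\dot\ell_i-\dot\ell_{n+1})\rangle .
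\end{aligned}\tag{22}$$
Here $\partial P$ has order at most that of $P$. Thus $\nabla$ raises the order of an average by at most $1/2$, and $\partial$ raises it by at most $1$.

It remains to apply this to
$$U=-\langle\Delta_1\rangle,\qquad \operatorname{tr}\Sigma=\tfrac12\langle\|\Delta_1-\Delta_2\|^2\rangle,$$
$$\nabla D=\langle\ell_1(\Delta_1-\Delta_2)\rangle,\qquad \partial D=\langle\ell_1(\dot\ell_1-\dot\ell_2)\rangle,$$
and to note that $0\le D\le HR$. ∎

### D.3 Proof of Lemma 3

Formula (22) gives $\nabla U=-\Sigma$. Define
$$\bar Z=Z+U=\mathbb E[Z\mid y],\qquad G=\delta U=Z\cdot U+\operatorname{tr}\Sigma,$$
$$U_1=\Delta_1+U,\qquad G_1=(\bar Z-U_1)\cdot U_1+\operatorname{tr}\Sigma .$$
Given $y$, the pair $(U_1,G_1)$ is centered and has the same law as $(U,G)$. Expanding the definitions shows that
$$\dot\ell_1-\langle\dot\ell_1\rangle=G_1+U\cdot U_1, \tag{23}$$
and that $\frac12\|U_1\|^2-\ell_1$, after centering, equals $-G_1$. Differentiating $\psi$ by (22), we find
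$$\nabla\psi=-\langle G_1U_1\rangle=\langle U_1\|U_1\|^2\rangle-\Sigma\bar Z,\qquad
\partial\psi=\operatorname{tr}\Sigma-\langle G_1^2\rangle+U\cdot\nabla\psi .$$
In the same way,
$$\mathcal LU=-\langle U_1\|U_1\|^2\rangle+\Sigma Z=-\nabla\psi-\Sigma U,$$
$$\partial U=U+\nabla\psi-\Sigma U,\qquad \delta(U^{\otimes2})=GU+\Sigma U .$$
Conditioning on $y$ proves the first three integral identities.

For the last identity, $\nabla G=U+\Sigma U+\nabla\psi$. Hence
$$\mathbb E[fG^2]=\mathbb E[U\cdot\nabla(fG)]=-\mathcal B+\mathbb E\big[f(\operatorname{tr}\Sigma+\|\Sigma\|^2)\big].$$
Substitute this into $\mathbb E[f\partial\psi]=\mathbb E[f(\operatorname{tr}\Sigma-G^2)]$. ∎

### D.4 Proof of Lemma 4

We first observe that
$$0\le F\lesssim R^n\ \text{ and }\ \mathbb EF\lesssim\omega\qquad\Longrightarrow\qquad\mathbb E[Fe^{R/4}]\lesssim\omega. \tag{24}$$
On $\{R\le12\}$ this is immediate. On the complement, $Fe^{R/4}\lesssim e^{HR/4}\le e^{HR/2-3H}$, whose expectation is at most $e^{-H}\le\omega$. By (24) and Lemma 2, the first assertion reduces to showing that each proper normalized derivative has second moment $O(\omega)$.

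**Derivatives involving $\partial$.** Let $\mathcal V=\langle(\dot\ell_1-\langle\dot\ell_1\rangle)^2\rangle$, so that $\mathcal V\lesssim(HR)^2$. By (23) and (3),
$$\mathbb E\mathcal V\le2\mathbb EG^2+2\mathbb E\|\Sigma\|^2\lesssim H^2\omega .$$
Apply $\partial$ last. For $P$ of order $\alpha$, formula (22) and Cauchy–Schwarz give
$$\|\partial\langle P\rangle\|\lesssim(HR)^\alpha\big(1+\sqrt{\mathcal V}\big).$$
The same bound holds for $\partial D$ with $\alpha=1$. Divide by $H^{\alpha+1}$ and use (24).

**Spatial derivatives of $U$.** For $i\ge1$, the tensor $-\nabla^iU$ is the posterior cumulant of $U_1$ of order $i+1$. It is a sum of permuted tensor products of the moments $\langle U_1^{\otimes n}\rangle$ with $n\ge2$. With $U_2=\Delta_2+U$, truncation as in (21) gives
$$\|\langle U_1^{\otimes n}\rangle\|^2=\langle(U_1\cdot U_2)^n\rangle\lesssim(HR)^{n-2}\|\Sigma\|^2+(HR)^ne^{-H}.$$
Again (24) gives the claim.

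**Spatial derivatives of $\psi$.** The previous two cases show that $\nabla U\in\mathcal S_1$ and $\Sigma U\in\mathcal S_{3/2}$. By Lemma 3 and (3), $\nabla\psi=\delta\nabla U-\Sigma U\in\mathcal S_{3/2}$.

**The bound on $\partial^2\psi$.** Two applications of (22) express $\partial^2\psi$ through averages of polynomials of order at most $2$, together with terms $\langle P(\dot\ell_i-\dot\ell_j)(\dot\ell_{i'}-\dot\ell_{j'})\rangle$ in which $P$ has order $1$. Truncation and Cauchy–Schwarz give
$$|\partial^2\psi|\lesssim(HR)^2+HR\,\mathcal V+(HR)^3e^{-H}.$$
By (24) and $\omega\ge1/H$, the expectation is $O(H^3\omega)$. ∎
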